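# Releasing Search Log Patterns Privately: The Optimal Threshold Is the Square Root of the VC Dimension, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private search log release keeps the items shared by many users and discards the tail. In the general methods known for an unbounded vocabulary, the threshold that defines the tail grows polynomially with the number Δ of items one user may contribute. We show that the governing quantity is instead the VC dimension v of the public family of item sets that a user could hold.

For every such family we give an (ε,δ)-differentially private algorithm for n users with threshold √(v ln n)·polylog(Δ/δ)/ε. It always publishes every item above the threshold and never publishes an absent one. It can also output a synthetic log that preserves all counts well above the threshold to small relative error.

Conversely, every family requires threshold Ω(√v/ε) when n ≥ √v/ε and δ ≤ ε/√v. For v ≥ 3, large n and small δ, some families require Ω(√min{Δ, v ln n}/ε), so the dependence on the number of users is also optimal. The results are information-theoretic: our algorithm does not run in polynomial time.

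## 1. INTRODUCTION

Korolova, Kenthapadi, Mishra and Ntoulas [1] asked whether a search log can be published in a form that is both private and useful. They gave a positive answer for queries and clicks. Their algorithm caps the activity of each user, perturbs the counts, and drops everything below a threshold. It needs no list of possible queries, and it never invents one.

The cap is costly. If a user may contribute Δ items, their threshold is roughly linear in Δ. Gaussian noise lowers this to about √Δ [3], which cannot be improved for arbitrary sets of items [16]. Yet much of the value of a log lies in derived items: groups of queries posed together, prefixes of clicked URLs, and spelling variants. A short history generates a very large number of these.

Derived items are far from arbitrary, since they all come from one history. We ask how much this helps. Given the family of item sets that a user could possibly hold, where must the tail be cut?

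### 1.1 Contributions

Call the set of items held by a user a *bag*. Let 𝓕 be the public family of possible bags. Suppose that its bags have size at most Δ and that its VC dimension is v.

**Utility:** A threshold of √(v ln n)·polylog(Δ/δ)/ε suffices over any countable universe (Theorem 1). The bound Δ need not even be fixed in advance (Corollary 1). Here are three examples.

- *Co-occurrences.* The items are the k-subsets of a set of at most d queries. Then Δ = C(d,k). A bag meets the other bags in at most 2^d ways, so v ≤ d.
- *Prefixes.* The items are the nonempty prefixes of at most d URLs of length at most r. Then Δ ≤ dr. No member of a shattered set is a prefix of another, so v ≤ d.
- *Spelling variants.* The items are the strings within edit distance k ≤ r of one string in Σ^r. Then Δ = (r|Σ|)^{O(k)}. Only strings within distance 2k have intersecting bags, so v = O(k log(r|Σ|)).

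**Optimality:** Every family requires threshold Ω(√v/ε), provided that n ≥ √v/ε and δ ≤ ε/√v (Theorem 2). In this range, the VC dimension determines the optimal threshold of each individual family up to a factor polylog(nΔ/δ).

**Size of the log:** Unlike the threshold of [1], ours grows with n, and it must (Theorem 3). For k-way co-occurrences with fixed k ≥ 2, the optimal threshold is √min{d^k, d ln n}/ε up to a factor polylog(d/δ). This holds when n is at least a suitable polynomial in d/ε and δ ≤ ε/d^{k/2}.

We have not optimized the powers of ln(Δ/δ). The statements about √(ln n) are informative when ln n exceeds those powers.

## 2. RELATED WORK

### 2.1 Search Logs and Set Union

The task studied in [1, 2] is now called private set union, or partition selection. Its optimal solution is known for one item per user [4]. For larger bags, improved weights and noise have been developed [3, 5, 6], but these methods treat bags as unstructured.

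Structure has been exploited in particular cases. For the substrings of documents of length r, Bernardini et al. [7] first build a candidate list and then count on it, with error about √r. We follow the same two-stage plan. Their list is built by concatenating strings, whereas ours uses only the VC dimension.

### 2.2 Differential Privacy

Items are counting queries on the domain of bags. The closest general result is PREM, by Ghazi et al. [8]. For a finite domain X and a finite query set Q, it attains constant relative error with additive error

Õ((log n · log(1/δ))^{3/2} √(log|X|) log|Q| / ε).

In our setting both X and Q may be infinite. For co-occurrences one could first discover the vocabulary and then apply PREM, but this gives a suboptimal power of ln n. Our counting step replaces log|Q| by log(Δ/δ) and removes the factor (log n)^{3/2}.

General bounds for infinite domains are expressed through Littlestone dimensions [9, 10]. These can be far larger than our parameters. The root-to-leaf paths of a binary tree of depth Δ have VC dimension 1 and Littlestone dimension Δ.

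Several of our ingredients have earlier sources.

- Paying only for surprising answers is the sparse vector idea. Lemma 4 is a form of Cohen and Lyu's target charging [11]. Retiring users individually follows [12].
- The weights in Section 4 adapt sleeping experts, and experts indexed by subsets of rounds [13].
- Reducing correlations by conditioning is familiar from correlation rounding, and the condition we reach is a relative of entropic independence [14].
- The lower bounds use fingerprinting [15, 16] in its score-function form [17].

## 3. PRIVACY DEFINITION

Let 𝓕 be a public family of subsets of a countable universe of items. It contains the empty bag, which represents an absent user. The *traces* of 𝓕 on a set S are the sets x ∩ S with x ∈ 𝓕. The set S is *shattered* if all its subsets are traces. The *VC dimension* is the largest size of a shattered set. If it is at most v, the Sauer–Shelah lemma bounds the number of traces on a finite set S by (|S|+1)^v.

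A *log* is a tuple D = (x_1,…,x_n) ∈ 𝓕^n, where n ≥ 2 is public. Let M(q,D) be the number of its bags that contain q. Two logs are *neighbors* if they differ in one entry.

**Definition 1.** An algorithm A is (ε,δ)-differentially private if Pr[A(D) ∈ E] ≤ e^ε Pr[A(D′) ∈ E] + δ for all neighbors D, D′ and all events E.

**Definition 2.** Let K be a positive integer. An algorithm that publishes a set of items has *threshold* K if it never publishes an item of count zero and always publishes every item of count at least K. It has *weak threshold* K if it never publishes an item of count zero and publishes each item of count at least K with probability at least 1/2.

Throughout, 0 < ε ≤ 1, 0 < δ ≤ 1/2 and v, Δ ≥ 1. We put

ℓ = ln(4Δ/δ),  L = ln(22/δ).

We write Lap(λ) for Laplace noise of scale λ. We write Lap\*(λ) for the same noise clipped to [−R(λ), R(λ)], where R(λ) = λ(L + ln 2Δ). Clipping alters a draw with probability e^{−L}/(2Δ).

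## 4. ALGORITHM FOR RELEASING A SEARCH LOG

The algorithm has three steps.

1. **Find-Candidates:** Produce a list C of poly(n,Δ) items that contains every frequent item. It may also contain absent items.
2. **Get-Counts:** Estimate the counts of the items in C, and set all other estimates to zero.
3. **Synthesize:** Output a log whose counts agree with the estimates to within their error.

Get-Counts comes from a minimax argument and is constructed in Section 5.4. We describe Find-Candidates here.

Enumerate 𝓕, starting with the empty bag. A set A is *feasible* if some bag contains it. Its *guess* G(A) is the first such bag. Define

- N = 8nΔ,
- γ = (v+1) ln(Δ+1) + L,
- m_1 = 14γ(1 + ln Δ),
- λ_1 = 24√(m_1 L)/ε.

**Algorithm 1: Find-Candidates**

1. Start with C = ∅ and one weighted set, w(∅) = 1. Let W denote the current total weight.
2. Visit the items occurring in D in uniformly random order. *Announce* the visited item q if q ∉ C and M(q,D) + Lap\*(λ_1) > R(λ_1).
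3. Whenever an item q is announced:
   - (a) For each previously weighted set A such that A ∪ {q} is feasible, give A ∪ {q} the weight N·w(A) if q ∈ G(A), and the weight w(A)/N otherwise. Keep all old weights.
   - (b) Add q to C. Also add every item q′ for which the sets A with q′ ∈ G(A) have total weight at least W/N².
4. Output C.

Two features deserve comment.

(1) No bag is truncated. An item already on the list is skipped, and so costs no privacy. We will show that the list anticipates all but m_1 of the announcements that would otherwise fall in any given bag.

(2) The list must be built without knowing which announced items belong to the same user. The algorithm therefore tracks every possibility, and rewards those that predict an item the list had missed.

## 5. PRIVACY AND UTILITY GUARANTEES

**THEOREM 1.** *Let 𝓕 have VC dimension at most v and bags of size at most Δ. There is an (ε,δ)-differentially private algorithm that maps D ∈ 𝓕^n to D̃ ∈ 𝓕^n such that, with probability one, every item q satisfies*

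$$\Big|\sqrt{M(q,\tilde D)}-\sqrt{M(q,D)}\Big|\le\sqrt\Lambda,\qquad \Lambda=O\!\left(\frac{\ell^{3/2}\sqrt{v(\ln n+\ell^2)}}{\epsilon}\right).$$

*Publishing the items with M(q,D̃) > Λ gives threshold ⌊4Λ⌋ + 1.*

In particular, for every ζ ∈ (0,1], each count is preserved to within ζ·M(q,D) + 2Λ/ζ.

### 5.1 Proof Overview

The theorem rests on three lemmas.

**Lemma 1.** *Find-Candidates always outputs a list with |C| < N⁴ that contains every item of count greater than 2R(λ_1).*

**Lemma 2.** *Find-Candidates is (ε, 9e^{−L})-differentially private.*

**Lemma 3.** *Let X be a family of subsets of a finite set C, each of size at most Δ. Put*

m_2 = 20(ln(n|X|) + L + 1),  λ_2 = 24√(m_2 L)/ε.

*There is an (ε, 13e^{−L})-differentially private algorithm Get-Counts on X^n whose estimates always satisfy |√M̂(q) − √M(q,D)| = O(√(λ_2 ℓ)) for all q ∈ C.*

PROOF OF THEOREM 1. Run Find-Candidates, and let X be the family of traces of 𝓕 on C. Then |X| ≤ N^{4v}. Run Get-Counts on the bags x_i ∩ C, and put M̂(q) = 0 outside C.

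We have m_1 = O(vℓ²) and m_2 = O(v(ln n + ℓ)). Thus every item satisfies |√M̂(q) − √M(q,D)| ≤ √Λ/2, for some Λ = O((λ_1+λ_2)ℓ) of the stated order.

Output the first log in 𝓕^n that satisfies these same inequalities. One exists, because D does. The triangle inequality gives the accuracy claim, and the threshold follows.

By adaptive composition, the algorithm is (2ε, 22e^{−L}) = (2ε,δ)-private. Halving ε changes only constants. □

**Corollary 1.** *Let 𝓕 have VC dimension at most v and finite bags of unbounded size. There is a single (ε,δ)-differentially private algorithm that never publishes an absent item and has the following property for every Δ. It publishes each item held by at least K(Δ) users whose bags have size at most Δ, where K(Δ) obeys the bound on Λ in Theorem 1.*

PROOF. Put Δ_{−1} = 0 and Δ_j = ⌊(2/δ)^{2^j}⌋ for j ≥ 0. Form D_j by keeping the bags with size in (Δ_{j−1}, Δ_j] and emptying the others. Apply Theorem 1 independently to each D_j with parameters (ε/2, δ/2), and publish the union of the resulting item sets.

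Changing one user affects at most two of the logs D_j, which gives privacy. Run j has ℓ = Θ(2^j ln(2/δ)), so the threshold bounds grow geometrically. Their sum, up to the first j with Δ_j ≥ Δ, has the required order. An item with that many holders reaches the threshold in some run. □

### 5.2 Paying Only for Announcements

Both privacy proofs use the following lemma. The symbol ⊥ means that a step reports nothing.

**Lemma 4.** *Let P and P′ be laws of a transcript (y_1,…,y_T) with countably many outcomes. Suppose that, given any history, the probabilities of each value of y_t under P and P′ agree within a factor e^{s_t}. Here s_t ∈ [0, ε/(8L)] is determined by the history. Suppose also that*

$$P\Big[\sum_{t:\,y_t\ne\perp}s_t^2>\frac{\epsilon^2}{64L}\Big]\le\beta .$$

*Then P[E] ≤ e^ε P′[E] + e^{−L} + β for every event E.*

PROOF. Put α = 2L/ε. Fix a history and write s = s_t, so that αs ≤ 1/4. Let z(y) = ln(P(y)/P′(y)) for the next outcome y, and let a = P[y ≠ ⊥]. All expectations are under P.

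We have P(⊥)|1 − e^{−z(⊥)}| = |P(⊥) − P′(⊥)| ≤ a(e^s − 1). Also |z| ≤ e^s|1 − e^{−z}|. Hence P(⊥)z(⊥)² ≤ 2as², and E z² ≤ 3as².

Since E e^{−z} = 1, the inequality e^u ≤ 1 + u + u² for |u| ≤ 1 gives E z ≤ E z². The same inequality then gives

E e^{αz} ≤ 1 + 6aα²s².

Multiply the terms with y ≠ ⊥ by e^{−16α²s²}. This lowers the expectation by at least a·e^{−1/4}(1 − e^{−16α²s²}) ≥ 6aα²s². Therefore

$$\exp\Big(\alpha\sum_t z(y_t)-16\alpha^2\sum_{t:\,y_t\neq\perp}s_t^2\Big)$$

is a supermartingale.

If the total log-likelihood ratio exceeds ε and the sum of squares is at most ε²/(64L), this quantity exceeds e^L. That event has probability at most e^{−L}, and the lemma follows. □

**Observation 1 (clipping).** Suppose that neighboring logs differ in the bags x and x′, and that each item receives at most one noise draw. Unclipping the draws of the items in x ∪ x′ changes each transcript law by at most e^{−L} in total variation. If Lemma 4 applies to the unclipped laws, the original laws therefore satisfy the privacy inequality with additive term 5e^{−L} + β.

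### 5.3 Guarantees for Finding Candidates

PROOF OF LEMMA 1. An item of count greater than 2R(λ_1) is either announced or already listed. Each guess has at most Δ items, so one announcement adds at most N²Δ + 1 items to C. There are at most N announcements, and N(N²Δ + 1) < N⁴. □

Draw all the noise in advance, and call an item *passing* if its noisy count exceeds R(λ_1). The next lemma is the main step.

**Lemma 5.** *Fix any set of at most N passing items and any bag x ∈ 𝓕. With probability at least 1 − 2e^{−L} over the order, at most m_1 items of x are announced.*

PROOF. Let A_x be the set of items of x announced so far. This set is always feasible. When an item q ∈ x is announced, call it a *hit* if q ∈ G(A_x) just beforehand, and a *miss* otherwise.

*There are no more hits than misses.* An announced item q was not in C. So the sets whose guesses contain q have total weight less than W/N². The new sets created in step 3(a) therefore weigh at most N·W/N² + W/N = 2W/N. It follows that W ≤ (1 + 2/N)^N ≤ e² throughout. Consequently

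N^{hits − misses} = w(A_x) ≤ e² < N,

which gives hits ≤ misses.

*There are few misses.* Let x have a ≤ Δ passing items. Condition on the positions of all other items in the order. The passing items of x fill the remaining positions in a uniformly random order q_1,…,q_a. The state just before q_s is visited is determined by q_1,…,q_{s−1}.

For a trace y of 𝓕 on x, let E_s(y) consist of the passing items of x that lie outside both y and the list at that moment. These sets shrink as s grows. They contain only unvisited items, since every visited passing item is listed. Thus

Pr[q_s ∈ E_s(y) | q_1,…,q_{s−1}] = |E_s(y)|/(a − s + 1).

Fix y and s ≥ 2. Consider the event that

q_j ∉ E_j(y) for all j < s, and |E_s(y)| > aγ/(s−1).  (1)

On this event, each of the first s − 1 visits avoided a set of conditional probability greater than γ/(s−1). So (1) has probability at most e^{−γ}. There are at most (Δ+1)^{v+1} pairs (y,s). With probability at least 1 − e^{−L}, none of the events (1) occurs.

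Now take y = G(A_x) ∩ x just before visit s. A miss occurs exactly when q_s ∈ E_s(y). If q_j ∈ E_j(y) for some j < s, then q_j was announced and lies outside y. This is impossible because A_x ⊆ y.

Hence, when no event (1) occurs, the conditional probability p_s of a miss at visit s ≥ 2 satisfies

$$p_s\le\frac{a\gamma}{(s-1)(a-s+1)}=\gamma\Big(\frac1{s-1}+\frac1{a-s+1}\Big).$$

Summing gives Σp_s ≤ 1 + 2γ(1 + ln Δ) ≤ 3γ(1 + ln Δ).

The process exp(misses − 2Σp_s) is a supermartingale. Except with a further probability e^{−L}, the number of misses is therefore at most 2Σp_s + L ≤ m_1/2. □

PROOF OF LEMMA 2. Let D and D′ differ in the bags x and x′. With clipped noise, an item of count zero never passes. We may therefore let both runs visit all items occurring in either log, of which there are at most N.

The transcript consists of the order, followed by an announcement or ⊥ for each item. It determines C. Unclip the noise on x ∪ x′. Tests of items in x ∪ x′ then have s_t = 1/λ_1 ≤ ε/(8L). All other steps have s_t = 0.

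By Lemma 5, at most 2m_1 items of x ∪ x′ are announced, except with probability 4e^{−L}. Since 2m_1/λ_1² ≤ ε²/(64L), Lemma 4 and Observation 1 complete the proof. □

### 5.4 Guarantees for Counting

We now prove Lemma 3. Write λ = λ_2 and R = R(λ).

For each prior on X^n, we construct a procedure that is private on all inputs and accurate on most inputs drawn from that prior. The minimax theorem then removes the prior. The procedure is designed so that any privacy spent by a user is matched by information gained about that user's own bag. That information is limited by ln|X|.

**The ideal procedure.** Draw D from the prior. Let μ be the posterior given the transcript so far, and let μ_i be its marginal for user i. For functions ω_1,…,ω_n : X → [−1,1], define

$$\Phi_\mu(\omega)=\lambda\ln \mathbb E_\mu\exp\Big(\frac1\lambda\sum_i\omega_i(x_i)\Big)-\sum_i\mathbb E_\mu\Big[\omega_i(x_i)+\frac{\omega_i(x_i)^2}{2}\Big].$$

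Process the items q ∈ C in a fixed order, updating μ after every outcome. For each q, do the following.

- **Probe.** While max Φ_μ > λ, choose a maximizer ω by a fixed rule. Output ⊤ with probability f(D) = ½·exp((Σ_i ω_i(x_i) − n)/λ), and output ⊥ otherwise.
- **Check.** Put M̄ = E_μ M(q,D), u = ln 6Δ and h = √(2λuM̄) + 2λu. Draw Y = M(q,D) + Lap\*(λ). If |Y − M̄| ≤ h + R, output ⊥ and use M̄ as the estimate. Otherwise output the integer nearest to Y and use it as the estimate.

Finally, round every estimate to the nearest element of {0,…,n}.

Each pair (i,x) ∈ [n] × X has a *cost*, initially zero. A probe that outputs ⊤ adds ω_i(x)² to it. A check of q that outputs an integer adds 1 to it if q ∈ x. Costs are functions of the transcript.

**Step 1: the estimates are accurate.** A reported integer is within R + 1/2 of the true count M. If the check outputs ⊥, then |M − M̄| ≤ h + 2R. This implies

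|√M − √M̄| ≤ √(2λu) + √(2λu + 2R).

In both cases the rounded estimate has the accuracy claimed in Lemma 3.

**Step 2: probing terminates.** The pairs (μ,ω) with Φ_μ(ω) ≥ λ form a compact set. On this set, Σ_i ω_i(x_i) is not μ-almost surely constant, because a constant sum gives Φ_μ(ω) ≤ 0.

The mutual information between D and the outcome of the probe is therefore continuous and positive on this set. So it is at least some η > 0. By the chain rule, the expected total number of probes is at most n ln|X|/η. Choose T_0 so that more than T_0 probes occur with probability at most e^{−L}.

**Step 3: checks rarely report.** At a check we have Φ_μ ≤ λ. Taking ω_i(x) = θ·1[q ∈ x] with |θ| ≤ 1 gives

E_μ exp(θ(M − M̄)/λ) ≤ exp(1 + θ²M̄/(2λ)).

Apply Markov's inequality with θ = ±min{1, √(2λu/M̄)}, taking θ = ±1 if M̄ = 0. This yields

Pr_μ[|M − M̄| > h] ≤ 2e^{1−u} ≤ 1/Δ.

A check can report an integer only if |M − M̄| > h. Given the history, it does so with probability at most 1/Δ.

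**Step 4: all real users have small cost.** Fix a pair (i,x) of positive prior probability. Let ν be the number of items of x checked so far. We claim that, conditionally on x_i = x,

Ψ = μ_i(x)^{−1/2} · exp(cost(i,x)/20 − ν/Δ)

is a supermartingale.

Let P be the law of the next outcome given the history. Let P_x be its law given also that x_i = x. Let r and r_x be their probabilities of an outcome other than ⊥, and let z² ≤ 1 be the cost that such an outcome adds, with z ≥ 0.

By Bayes' rule, outcome y multiplies μ_i(x) by P_x(y)/P(y). Ignoring ν for the moment, Cauchy–Schwarz bounds the expected multiplier of Ψ by

$$e^{z^2/20}\sqrt{rr_x}+\sqrt{(1-r)(1-r_x)}\ \le\ 1+e^{z^2/20}\sqrt{rr_x}-\frac{r+r_x}{2}.\qquad(2)$$

*Case 1: a probe.* Here z = |ω_i(x)|. Let μ′ be the posterior after ⊤, which is proportional to μ·f. Put ρ = r_x/r = μ′_i(x)/μ_i(x). The partial derivative of Φ_μ with respect to ω_i(x) is

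μ′_i(x) − μ_i(x)(1 + ω_i(x)).

At a maximizer over the box, this derivative is nonnegative if ω_i(x) > 0 and nonpositive if ω_i(x) < 0. Hence ρ ≥ 1 + z or ρ ≤ 1 − z. In either case,

$$\frac{(r+r_x)^2}{4rr_x}=1+\frac{(\rho-1)^2}{4\rho}\ge1+\frac{z^2}{8}\ge e^{z^2/10}.$$

So (2) is at most 1.

*Case 2: a check of q ∉ x.* Here z = 0, and (2) is at most 1.

*Case 3: a check of q ∈ x.* Here z = 1, and e^{1/20}√(r r_x) ≤ (e^{1/10}r + r_x)/2. By Step 3, (2) is at most 1 + r ≤ e^{1/Δ}. The increase in ν cancels this factor.

This proves the claim. Since ν ≤ Δ, we always have Ψ ≥ exp(cost(i,x)/20 − 1). The maximal inequality, multiplied by the prior probability that x_i = x, gives

Pr[x_i = x and cost(i,x) ever exceeds m_2] ≤ e^{1−m_2/20} = e^{−L}/(n|X|).

Summing over (i,x), all the costs cost(i,x_i) stay at most m_2, except with probability e^{−L}.

**Step 5: enforcing privacy.** Modify the procedure in two ways.

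- Once cost(i,x_i) exceeds m_2, omit user i from the sum in f(D) and from the count in Y. Continue to compute μ from the transcript as the ideal procedure would.
- If the transcript is impossible for the ideal procedure, or more than T_0 probes are required, stop and output zeros.

By Steps 1, 2 and 4, the modified procedure is accurate with probability at least 1 − 2e^{−L} under the prior.

Now take arbitrary neighbors, in which user i holds x and x′ respectively. Unclip the noise on x ∪ x′. Let z_t² be the cost that step t would add to (i,x), set to zero if that cost already exceeds m_2. Define z′_t likewise for (i,x′).

Lemma 4 applies with s_t = (z_t + z′_t)/λ ≤ ε/(8L). For a check, this is the Laplace mechanism. For a probe, the two values of f agree within a factor e^{s_t}. So do the two values of 1 − f, because f ≤ 1/2. On every transcript,

$$\sum_{t:\,y_t\ne\perp}s_t^2\le\frac{4(m_2+1)}{\lambda^2}\le\frac{\epsilon^2}{64L}.$$

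By Observation 1, the modified procedure is (ε, 5e^{−L})-private on all inputs.

**Step 6: removing the prior.** The (ε, 5e^{−L})-private algorithms from X^n to {0,…,n}^C form a compact convex set. The probability of an inaccurate output is bilinear in the algorithm and the prior. By the minimax theorem, one such algorithm fails with probability at most 2e^{−L} on every input.

Whenever its output is inaccurate, replace that output by the exact counts. This changes each output law by at most 2e^{−L} in total variation. The resulting algorithm is always accurate. Its additive privacy term is at most (5 + 2(1+e))e^{−L} ≤ 13e^{−L}. This proves Lemma 3. □

## 6. LOWER BOUNDS

In this section, K is a weak threshold of an arbitrary (ε,δ)-differentially private algorithm on 𝓕^n. The letter c denotes a positive absolute constant.

**THEOREM 2.** *Let 𝓕 be any family of VC dimension v. If n ≥ √v/ε and δ ≤ ε/√v, then K ≥ c√v/ε.*

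**THEOREM 3.**

*(a) Let v ≥ 3, n ≥ (2Δ/ε)⁶ and δ ≤ ε/√Δ. There is a family of VC dimension at most v, with bags of size at most Δ, for which*

K ≥ c·√min{Δ, v ln n}/ε.

*(b) For each k ≥ 2 there are constants c_k, C_k > 0 with the following property. Let the bags be the collections of all k-subsets of at most d queries from an infinite vocabulary, where d ≥ k. If n ≥ (d/ε)^{C_k} and δ ≤ ε/d^{k/2}, then*

K ≥ c_k·√min{d^k, d ln n}/ε.

Both bounds in Theorem 3 are tight up to powers of ℓ. The second term of each minimum is matched by Theorem 1. The first is matched by testing every item with noise Lap\*(λ), where λ = O((√(ΔL) + L)/ε). That procedure is private by Lemma 4 and Observation 1.

### 6.1 A Fingerprinting Lemma

A *design* with parameters (t,B,κ) consists of a finite set Ω with the uniform measure, a map from Ω to 𝓕, and the following data for each j ∈ [t]:

- a partition of Ω into B blocks, where b_j(x) denotes the block containing x;
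- a sign function χ_j : Ω → {±1};
- an item q_b for each block b. The set A_b of points whose bags contain q_b must lie in b ∩ {χ_j = 1} and have measure κ/B.

Give the tB blocks independent uniform angles τ_b ∈ [0,π]. For g ∈ {0,1}^{tB}, define

$$\varphi_j(x)=1-\chi_j(x)\cos\tau_{b_j(x)},\qquad \psi_j(x)=g_{b_j(x)}\,\chi_j(x)\sin\tau_{b_j(x)} .$$

Let w = Π_j φ_j. Write w_j and w_{jj′} for this product with the indicated factors omitted. At each x, all these products have mean 1 over τ. We also have

E_τ[φ_j(x)φ_j(x′)] = 1 + ½χ_j(x)χ_j(x′)·1[b_j(x) = b_j(x′)].  (3)

Call the design *good* if it satisfies two conditions.

- **(G1)** For j ≠ j′, we have E_τ max_g |E_x[ψ_j ψ_{j′} w_{jj′}]| ≤ 1/t.
- **(G2)** For each block b of partition j, the variable Y_b = E_x[w_j | A_b] satisfies E_τ Y_b² ≤ 3.

**Lemma 6.** *If 𝓕 has a good design, n ≥ B√t/ε and δ ≤ ε/√t, then K ≥ cκ√t/ε.*

PROOF. We may assume that K ≤ κ√t/(73ε). Then n′ = ⌈72KB/κ⌉ ≤ 73KB/κ ≤ n.

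Put Z = 1 + E_x w. Let P_τ give each x ∈ Ω probability w(x)/(|Ω|Z), and give a separate empty outcome probability 1/Z. Draw n′ users independently from P_τ, and leave the other users empty. Let p_b(τ) be the probability that q_b is published.

*Utility forces dependence on the angles.* If τ_b = 0, nobody holds q_b, so p_b = 0.

If τ_b = π, a user holds q_b with probability 2κY_b/(BZ). By (G2) and the Paley–Zygmund inequality, Y_b ≥ 1/2 with probability at least 1/12. Also E[Z | τ_b = π] ≤ 3, so Z > 72 with probability at most 1/24.

Hence, with probability at least 1/24, the count of q_b is binomial with mean at least K. Such a count reaches K with probability at least 1/2. Thus E[p_b | τ_b = π] ≥ 1/96, and integrating over τ_b gives

Σ_b E_τ[∂p_b/∂τ_b] ≥ tB/(96π).  (4)

*Privacy limits that dependence.* Define S_g(x) = Σ_j ψ_j(x)/φ_j(x), with S_g = 0 on the empty outcome. Then

T_g(x) := Σ_b g_b ∂ ln P_τ(x)/∂τ_b = S_g(x) − E_{P_τ}S_g.

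Let g indicate which of the items q_b are published. The left side of (4) then equals Σ_{i≤n′} E T_g(x_i).

For each fixed g, the function T_g has mean zero under P_τ. Since ψ_j²/φ_j ≤ 2 and Z ≥ 1,

$$\mathbb E_{P_\tau}T_g^2\le \mathbb E_x[wS_g^2]\le 2\sum_j\mathbb E_xw_j+\sum_{j\ne j'}\mathbb E_x[\psi_j\psi_{j'}w_{jj'}].$$

By (G1), the maximum of this expression over g has mean at most 3t. Similarly, |S_g| ≤ Σ_j 1/φ_j shows that T\*(x) = max_g |T_g(x)| has mean at most 2t.

Let g′ be the output when user i is made empty. Given τ, it is independent of x_i. Therefore E T_{g′}(x_i) = 0 and E|T_{g′}(x_i)| ≤ √(3t).

Fix τ and the log. Apply privacy to the level sets of the positive and negative parts of g ↦ T_g(x_i), and then average. This gives

E T_g(x_i) ≤ (e^ε − 1)·E|T_{g′}(x_i)| + 2δ·E T\* ≤ 7ε√t.

Combining this with (4), we get tB/(96π) ≤ 7ε√t·73KB/κ. □

### 6.2 Every Family

PROOF OF THEOREM 2. Take a shattered set {q_1,…,q_v} and let Ω = {±1}^v. Map x to a bag whose trace on this set is {q_j : x_j = 1}. Use the one-block partitions and χ_j(x) = x_j, so that (t,B,κ) = (v, 1, 1/2).

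The coordinates are independent. So the expectation in (G1) vanishes, and Y_b = 1. Lemma 6 applies. □

### 6.3 Dependence on the Number of Users

PROOF OF THEOREM 3(a). Let V be the largest power of two not exceeding εn/√Δ. Then V ≥ √n ≥ 8Δ³. Put

t = min{Δ, ⌊(v−2) log_8 V⌋},

so that t ≥ c·min{Δ, v ln n}.

Let Ω consist of the polynomials of degree less than v over the field with V elements. Fix distinct field elements a_1,…,a_t. The bag of f is {(j, f(a_j)) : j ∈ [t]}. Two distinct bags share fewer than v items. Together with the empty bag, they therefore form a family of VC dimension at most v.

Partition j groups the polynomials according to the pair {y, y+1} that contains f(a_j). The sign χ_j distinguishes the two values in each pair, and q_b is the item with positive sign. Thus B = V/2 and κ = 1/2.

Let J ⊆ [t] have one or two elements. Let W_J be the conditional mean of w_J, given any fixed values of f(a_j) for j ∈ J. Then E_τ W_J = 1.

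Two independent polynomials with those values agree at a further set I of indices with probability V^{−min{|I|, v−|J|}}. By (3),

$$\mathbb E_\tau W_J^2\le\sum_{I\subseteq[t]\setminus J}2^{-|I|}\big(V^{-|I|}+V^{2-v}\big)\le\Big(1+\frac1{2V}\Big)^t+\frac{(3/2)^t}{V^{v-2}}\le1+\frac1{t^2}.$$

The last step uses V ≥ 2t³ and V^{v−2} ≥ 8^t. Taking |J| = 1 gives (G2).

For J = {j,j′}, the two evaluations are independent and uniform, so E_x[ψ_jψ_{j′}] = 0. The expression in (G1) is therefore at most E|W_J − 1| ≤ 1/t. Since B√t/ε ≤ n, Lemma 6 applies. □

PROOF OF THEOREM 3(b). Let 1 ≤ t ≤ C(d,k) and r = ⌈kt/d⌉. Choose t distinct k-subsets of [d] so that each position lies in at most r of them.

To see that this is possible, minimize the sum of the squared degrees. If two degrees differed by at least 2, some set could exchange the higher-degree position for the lower-degree one without creating a duplicate. That would reduce the sum.

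Put V = t⁴·16^{kr} and Ω = ([V] × {±1})^d. A point x gives each position a a label and a sign. It represents the user who poses the d queries (a, x_a).

Each chosen set σ defines a partition of Ω by the labels on σ. Let χ_σ be the product of the signs on σ. Let q_b be the k-set of queries with the labels of b and all signs positive. Thus B = V^k and κ = 2^{−k}.

*Condition (G2).* Draw x and x′ independently from A_b, where b is a block for σ. They can share a block for another set ρ only if their labels agree at some position of ρ∖σ. Such agreements are independent across positions. Each has probability 1/V and affects at most r sets. By (3),

E_τ Y_b² ≤ (1 + (3/2)^r/V)^{kt} ≤ e.

*Condition (G1).* Flipping a sign in σ∖σ′ shows that E_x[ψ_σψ_{σ′}] = 0. Order the other chosen sets and expand

w_{σσ′} − 1 = Σ_ρ (φ_ρ − 1) Π_{ρ′<ρ} φ_{ρ′}.

Let H_ρ be the maximum of E[(φ_ρ − 1) Π_{a∈ρ} h_a], where each h_a is a [−1,1]-valued function of the coordinates in ρ∖{a}. The maximum is attained by sign functions, for which there are 2^{k(2V)^{k−1}} choices.

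For each choice, this expectation is an average of V^k independent mean-zero variables in [−1,1]. Hoeffding's lemma and the bound for the expected maximum of subgaussian variables give

E_τ H_ρ ≤ √(2 ln 2 · k(2V)^{k−1}/V^k) ≤ 2^k/√V.

Now multiply the term indexed by ρ by ψ_σψ_{σ′}, and fix the coordinates outside ρ. Every factor other than φ_ρ − 1 ignores some coordinate of ρ. The two factors ψ are bounded by 1 in absolute value. At most kr of the factors φ_{ρ′} meet ρ, and each is bounded by 2.

The remaining factors are nonnegative and do not depend on the coordinates in ρ. Their product is independent of H_ρ and has mean 1 over τ. This term therefore contributes at most 2^{kr}·E H_ρ to (G1). The total is at most t·2^{kr+k}/√V ≤ 1/t.

The design is good, so Lemma 6 gives

$$K\ge c\,2^{-k}\sqrt t/\epsilon\quad\text{whenever}\quad n\ge t^{4k+1}\,16^{k^2\lceil kt/d\rceil}/\epsilon\ \text{ and }\ \delta\le\epsilon/\sqrt t .$$

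Choose t = min{C(d,k), ⌊d·log_{16}(n)/(4k³)⌋}. If C_k is large enough, both conditions hold, and t is at least a positive constant, depending on k, times min{d^k, d ln n}. □
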